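# Perfect Students Overshoot: A Harmonic Law for Inverse-distilled Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-distilled Diffusion Language Models (IDLM) train a student to complete masked real text in one pass, and then run it inside the teacher's multi-step sampler. The existing guarantees concern the one-pass completions. We ask what the sampler produces when training succeeds, and show that it *overshoots* the data. For weakly dependent tokens, it multiplies every $d$-token correlation by an explicit gain that depends only on $d$ and the time grid. As the grid is refined, this gain tends to the harmonic number $1+\frac12+\dots+\frac1d$. The remainder is of second order, uniformly in the sequence length, the vocabulary and the number of steps. We prove that idealized IDLM training, started at the teacher, converges to such a student. The effect persists under strong dependence. In low-noise infilling, generative perplexity falls below that of the data for every non-product distribution of full support. In a solvable topic model, the gain tends to $3/2$ for weak topics and to $8/3$ for strong ones. Finally, remasking between steps replaces the harmonic bias by an exponentially small error, without retraining.

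## 1. Introduction

Masked diffusion models generate text by revealing tokens over many steps (Sahoo et al., 2024). Tokens revealed together are drawn independently, so using few steps destroys dependence. For the exact denoiser this error is well understood, and it vanishes as steps are added (Hayakawa et al., 2025; Chen et al., 2025; Lavenant & Zanella, 2025).

IDLM (Li et al., 2026) replaces the denoiser by a distilled student. Its loss vanishes only when the student's output has the data distribution, a guarantee that Gromadskii et al. (2026) extended to the sequence-level loss. However, the output scored in training is a *one-pass completion of masked real data*. At inference the student is called repeatedly, and most of each completion is discarded. The reported results suggest that this difference matters. As steps are added, the student's generative perplexity (GenPPL) passes the teacher's value and keeps falling.

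In this work, we ask: **what does the IDLM sampler generate when the student has zero training loss?** The answer comes from a simple mechanism. A factorized student must exaggerate the dependence on visible tokens, to make up for the dependence it cannot create among masked ones. A multi-step sampler loses much less dependence than a single pass, but the student still exaggerates.

**Contributions.** Our results are as follows.

1. Zero loss at every noise level certifies the sampler for at most two steps (§3.1).
2. Under weak dependence, the sampler multiplies order-$d$ correlations by a universal gain $\Gamma_d$ that tends to the $d$-th harmonic number (§3.2). Training from the teacher reaches students with this gain (§3.3).
3. The overshoot also occurs for arbitrary data at low noise, and for topics of any strength in a mean-field model (§3.4).
4. With fresh remasking, the same students converge to the data exponentially fast (§3.5).

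## 2. Preliminaries

**Notations.** The vocabulary $\mathcal V$ is finite and excludes the mask. The data distribution $p^*$ has full support on $\mathcal V^L$. A *state* $z$ is a partially masked sequence with visible set $S(z)$. For a set of positions $T$, we write $x^T$ for a restriction and $p^T$ for a marginal. Total variation distance is $\mathrm{TV}$, and $H_d=\sum_{j=1}^d 1/j$.

### 2.1. Masked Diffusion

**Forward process.** We index noise by the *level* $\alpha$, the probability that a token is visible. The state $z^*_\alpha$ is obtained from $x\sim p^*$ by masking positions independently. The teacher is exact: $f^{*l}(z)$ is the conditional law of $x^l$ given the visible tokens.

**Student.** A student assigns a token distribution $G^l(z,\alpha)$ to each masked position $l$. Its *completion* $\hat x$ of $z$ copies the visible tokens and draws the others independently from these distributions.

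**Sampling procedure.** Fix a grid $0=\alpha_0<\dots<\alpha_K=1$ and put
$$r_k=\frac{\alpha_{k+1}-\alpha_k}{1-\alpha_k}.$$
The ancestral sampler (Li et al., 2026, Algorithm 2) starts from the fully masked state $z_0$. It completes $z_k$ using $G(\cdot,\alpha_k)$ and keeps each new token with probability $r_k$, which gives $z_{k+1}$. Thus each position is revealed at step $k$ with probability $\alpha_{k+1}-\alpha_k$, independently of the others. We write $q_G$ for the law of $z_K$. The *uniform grid* is $\alpha_k=k/K$.

### 2.2. Multistep Inverse Distillation

**Training loss.** Let $p_{G,\alpha}$ be the law of the completion of $z^*_\alpha$. Training draws the level from a law $\mu$ and fits one fake denoiser $f$ to the pooled distribution $p_G=\int p_{G,\alpha}\,\mu(d\alpha)$. The IDLM loss is the teacher's denoising loss on $p_G$ minus that of the fake model. With the likelihood (NELBO) weighting, an exact teacher and an optimal fake model,
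$$\mathcal L_{\mathrm{IDLM}}(G)=\mathcal D_{\mathrm{KL}}(p_G\,\|\,p^*)$$
(Gromadskii et al., 2026, Proposition 1).

**Perfect students.** We call $G$ *perfect at level $\alpha$* if $p_{G,\alpha}=p^*$. Perfection at all training levels gives zero loss.

The original algorithm draws a continuous level. By *grid training* we mean that $\mu$ is uniform on $\alpha_1,\dots,\alpha_{K-1}$, so the student is trained exactly where it will be queried. Level $0$ is omitted because the completion there is always a product distribution.

**Mask-only update.** IDLM masks a completion of $\epsilon=(z^*_\alpha,\alpha)$ afresh at a level $a$, obtaining a state $z$. With $z$ and $f$ held fixed, it descends the gradient of
$$\sum_{l\notin S(z)}\big\langle G^l_\theta(\epsilon),\ \log f^l(z)-\log f^{*l}(z)\big\rangle, \tag{1}$$
averaged over $\epsilon$ and $z$ and integrated against $da/(1-a)$.

## 3. What a Perfect Student Samples

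We first show that the loss alone does not control the sampler (§3.1). We then compute the bias (§3.2), show that training produces it (§3.3), and leave the weakly dependent regime (§3.4). Lastly, we remove the bias (§3.5). All proofs are in Appendix A.

### 3.1. Zero Loss Certifies Two Steps

**Proposition 3.1 (Two steps).** *If $K\le2$ and $G$ is perfect at $\alpha_0,\dots,\alpha_{K-1}$, then $q_G=p^*$. In contrast, let $p^*$ be uniform on $\{\pm1\}^L$ with $L$ even. There is a student that is perfect at every $\alpha\in[0,1]$ and satisfies $\mathrm{TV}(q_G,p^*)\to1$ as $L\to\infty$, on every fixed grid with $K\ge3$.*

This student has zero loss for every $\mu$, but it is built by hand. The next results show that ordinary students fail too, in a predictable way.

### 3.2. The Harmonic Law

**Weak dependence.** Fix a token distribution $\pi$. A student is *$\delta$-mild* if the following hold at every grid level, for every visible set $S$ and every $l\notin S$.

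- **(M1)** $\mathrm{TV}(G^l(z,\alpha),\pi)\le\delta$ whenever $S(z)=S$.
- **(M2)** $\sum_{j\in S}c_{lj}\le\delta$, where $c_{lj}$ is the largest change of $G^l$ in total variation caused by changing visible token $j$.

Condition (M2) is of the type introduced by Dobrushin (1968). The dependence on the level and on the mask pattern is otherwise arbitrary.

An *order-$d$ statistic* is a function $\chi\colon\mathcal V^L\to[-1,1]$ of $d$ positions that averages to zero when any one of them is drawn from $\pi$. An example is $\prod_{l\in A}(\mathbf 1[x^l=v_l]-\pi(v_l))$ with $|A|=d$. When $\pi$ is the one-token marginal and $d=2$, its mean is a covariance.

**Theorem 3.2 (Harmonic law).** *Let $\delta\le1/2$, let the teacher satisfy (M1), and let $G$ be $\delta$-mild. Define*
$$\Gamma_d=\sum_{k=1}^{K-1}(\alpha_{k+1}-\alpha_k)\,\big(1+\alpha_k+\dots+\alpha_k^{d-1}\big).$$

*(i) If $G$ is perfect at $\alpha_1,\dots,\alpha_{K-1}$, then every statistic $\chi$ of order $d\ge2$ satisfies*
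$$\big|\mathbb E_{q_G}\chi-\Gamma_d\,\mathbb E_{p^*}\chi\big|\le16d\,\delta^2 .$$

*(ii) Suppose instead that the data consist of $n$ i.i.d. documents, and let $\bar\chi$ average one such statistic over the documents. For grid training on the uniform grid,*
$$\big|\mathbb E_{q_G}\bar\chi-\Gamma_d\,\mathbb E_{p^*}\bar\chi\big|\le16d\,\delta^2+3\sqrt{\frac{K\,(1+\mathcal L_{\mathrm{IDLM}}(G))}{n}} .$$

*(iii) On the uniform grid, $\Gamma_2=\frac32(1-\frac1K)$ and $H_d-\frac dK\le\Gamma_d\le H_d$.*

The correlations can be of order $\delta$, while the remainder is of order $\delta^2$. Part (ii) needs only a small loss *per document*, and it allows the student to read the whole sequence.

**Consequences.** The following statements hold to first order.

- On the uniform grid, pair correlations are correct only at $K=3$. With many steps they are 50% too large.
- A mild teacher has pair gain $1-1/K$. From $K=6$ on, the perfect student is therefore less accurate on pairs than the undistilled teacher with the same budget.
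- For $K\ge2$, the gain $\Gamma_d$ is strictly increasing in $d$. Hence no schedule gets two different orders right.

**Intuition.** Take $d$ bits with $p^*(x)=2^{-d}(1+\eta\prod_l x^l)$. Let the student output fair bits unless exactly one bit is masked. In that case it outputs mean $\gamma\eta$ times the product of the others. The teacher has $\gamma=1$.

One pass gives the product of all bits the mean $\alpha^d\eta+d\alpha^{d-1}(1-\alpha)\gamma\eta$. For small $\eta$, the student is therefore perfect when
$$\gamma(\alpha)=\frac{1+\alpha+\dots+\alpha^{d-1}}{d\,\alpha^{d-1}}>1 .$$
In the sampler, the last bit is revealed alone at step $k$ with probability $d\alpha_k^{d-1}(\alpha_{k+1}-\alpha_k)$. Summing over $k$ gives the mean $\Gamma_d\eta$ exactly.

### 3.3. Training Reaches These Students

Mild perfect students exist, and they are the ones selected by initializing at the teacher.

**Theorem 3.3 (Training limit).** *Fix a positive $\pi$, a document length $M$, a number of documents $n\ge2$, and a grid with $K\ge2$. There are $\eta_0,C>0$ with the following property. Let $p^*=p^{\otimes n}$, where $\mathrm{TV}(p,\pi^{\otimes M})\le\eta\le\eta_0$. Let the student have one table of softmax logits per level, applied to each document separately and initialized at $\log f^*$. Run grid training with the mask-only update in continuous time, keeping the fake model optimal.*

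*Then the student converges to a $C\eta$-mild student $G$ that is perfect at $\alpha_1,\dots,\alpha_{K-1}$. In particular, for every statistic of order $d\ge2$,*
$$\mathcal L_{\mathrm{IDLM}}(G)=0\qquad\text{and}\qquad\big|\mathbb E_{q_G}\chi-\Gamma_d\,\mathbb E_{p^*}\chi\big|\le C\eta^2 .$$

As in IDLM, the fake model is not told the student's level. Errors at different levels still cannot cancel, because a shared level would then correlate independent documents.

### 3.4. Beyond Weak Dependence

**Arbitrary data at low noise.** Consider infilling: start the sampler from $z^*_{1-t}$ and finish in $K$ equal steps. Let $p^*_{lj}$ be the law obtained by masking positions $l$ and $j$ of a real sample and refilling them independently with the teacher. Put
$$F=\sum_{l<j}(p^*_{lj}-p^*),\qquad \mathcal J=\sum_{l<j}\Big[\mathcal D_{\mathrm{KL}}(p^*_{lj}\|p^*)+\mathcal D_{\mathrm{KL}}(p^*\|p^*_{lj})\Big].$$

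**Theorem 3.4 (Reflected error).** *Fix $p^*$ and $K$, and let $t\to0$. There are students that are perfect at the $K$ levels used and converge to the teacher. For every such family, the infilling outputs satisfy*
$$q_{f^*}=p^*+\frac{t^2}{K}F+o(t^2),\qquad q_G=p^*-\frac{K-1}{2}\cdot\frac{t^2}{K}F+o(t^2).$$
*Consequently,*
$$\mathbb E_{q_G}[-\log p^*]=\mathbb E_{p^*}[-\log p^*]-\frac{K-1}{2K}\,t^2\mathcal J+o(t^2),$$
*and $\mathcal J>0$ unless $p^*$ is a product distribution.*

The student's error is the teacher's error with its sign reversed, multiplied by $(K-1)/2$. For $K\ge2$, even the ideal evaluator $p^*$ gives the student a lower GenPPL than it gives real data.

**A topic model.** Next we consider generation from scratch with dependence of any strength. A document has $M$ tokens in $\{\pm1\}$. Let $W$ be the sum of its visible tokens divided by $\sqrt M$. For $s>0$, take the Curie–Weiss law
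$$p_M(x)\propto\exp\Big(\frac{s}{2(1+s)}W(x)^2\Big).$$
Its tokens are i.i.d. given a latent bias, the topic. As $M\to\infty$, $W$ converges in law to $\mathcal N(0,1+s)$, so $s$ is the variance contributed by the topic.

A *monotone* student fills each masked position with mean $g_\alpha(W)$, where $W$ is computed in the same document. Each $g_\alpha$ is nondecreasing, and $g_0=0$. No closeness to the teacher is assumed.

**Theorem 3.5 (From 3/2 to 8/3).** *Fix $s>0$, $n\ge2$ and the uniform grid with $K\ge2$. Let $p^*=p_M^{\otimes n}$ and use grid training. There are monotone students whose IDLM loss tends to $0$ as $M\to\infty$. For every such sequence, each sampled document satisfies*
$$W\Rightarrow\mathcal N\big(0,\,1+R_K(s)\,s\big),$$
*where $R_K(s)$ does not depend on the students. The limit $R(s)=\lim_{K\to\infty}R_K(s)$ exists, and*
$$R(s)\ge\frac76\ \text{ for all }s>0,\qquad \lim_{s\to0}R(s)=\frac32,\qquad\lim_{s\to\infty}R(s)=\frac83 .$$

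### 3.5. Remasking Removes the Overshoot

A perfect student defines a Markov kernel, "mask, then complete", that leaves $p^*$ invariant. The *remasking sampler* uses this kernel directly. It completes the fully masked state. Then, for $k=1,\dots,K-1$, it masks the whole current sequence afresh at level $\alpha_k$ and completes it again. This also costs $K$ network evaluations, and levels may now repeat.

**Proposition 3.6 (Exponential accuracy).** *If $G$ satisfies (M2), the output law $q_G^{\mathrm{re}}$ obeys*
$$\mathrm{TV}(q^{\mathrm{re}}_G,p^*)\le L\prod_{k=1}^{K-1}\big(\alpha_k+(1-\alpha_k)\delta\big)+\sum_{k=1}^{K-1}\mathrm{TV}(p_{G,\alpha_k},p^*).$$

Repeating one perfect level thus gives error $\varepsilon$ in $O(\log(L/\varepsilon))$ steps when $\delta<1$. This applies to the students of Theorem 3.3.

## 4. Related Works

**Inverse distillation.** The inverse formulation is due to Gushchin et al. (2025), and Li et al. (2026) brought it to language. Gromadskii et al. (2026) prove the sequence-level KL bound. They also observe that the practical loss controls a mixture of one-pass completion laws. Their method draws states from the student's rollouts, while we study the original scheme based on real data. Our results show that these bounds do not transfer to that scheme's sampler.

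**Marginal matching and multi-step sampling.** The closest work is Le Van Kiem et al. (2026, §3.2). For Gaussian noise, they note that a matched clean marginal suffices for fresh re-noising, and that an exact posterior suffices for bridge transitions. We determine what the masked bridge does when only the marginal is matched. Fresh re-noising goes back to consistency models (Song et al., 2023), and Proposition 3.6 is a standard coupling argument applied to it.

Hoogeboom et al. (2026) train through the posterior transition and identify this as their difference from IDLM. They also explain that factorized generators must sharpen their outputs to create correlations. Sun et al. (2026) give a student with zero off-policy distillation loss that fails outside the support of the forward process. The bias found here occurs with full support.

**Factorization error.** Hayakawa et al. (2025), Chen et al. (2025), and Lavenant & Zanella (2025) quantify the dependence lost by parallel sampling from the exact denoiser. Amin et al. (2026) show that sharpening can improve few-step generation. To our knowledge, the opposite error of zero-loss students, and the constants $H_d$ and $8/3$, have not been derived before.

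## 5. Comparison with Reported Experiments

**Predicted gains.** The table lists the exact gains in the two-bit example of §3.2. The correct value is $1$.

| Steps $K$ | 2 | 3 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| Teacher, ancestral | 0.500 | 0.667 | 0.750 | 0.875 | 0.938 | 0.969 |
| Perfect student, ancestral | 0.750 | 1.000 | 1.125 | 1.313 | 1.406 | 1.453 |
| Perfect student, remasking | 0.750 | 0.951 | 0.991 | 1.000 | 1.000 | 1.000 |

**Published measurements.** We ran no experiments. On OpenWebText, Li et al. (2026) report GenPPL 79.75, 32.75 and 20.45 at 8, 16 and 32 steps, against 41.29 for the 1024-step teacher. Over the same range, entropy falls from 5.61 to 5.23. The posterior-trained student of Hoogeboom et al. (2026) has GenPPL 67.7 and 72.1 at 16 and 32 steps, with entropy 5.57 at both.

This contrast agrees with our theory in direction. It is not a controlled test, since the two studies use different teachers and noise inputs.

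## 6. Discussion and Conclusion

An IDLM student is trained to finish in one pass, and it keeps compensating for that when it is given many. We computed the resulting bias, showed that idealized training produces it, and removed it by remasking. A practical implication is that a GenPPL below the teacher's can be a symptom of sampler bias.

### 6.1. Limitations and Future Work

We assume an exact teacher and a student without extra latent noise, and we treat only masked diffusion. Theorems 3.2(ii), 3.3 and 3.5 use grid training. The constants in Theorem 3.3 depend on the grid and the sequence length, so its limit $H_d$ takes $\eta\to0$ first. Natural text is not weakly dependent, and we do not claim that our constants apply to it. Running an existing checkpoint with both samplers would test the mechanism directly.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

For $K=1$ the output has law $p_{G,0}=p^*$. For $K=2$, the state $z_1$ is an independent masking of a sample from $p_{G,0}=p^*$. It therefore has the law of $z^*_{\alpha_1}$, and the output has law $p_{G,\alpha_1}=p^*$.

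For the second claim, split the positions into pairs and treat each pair separately, with the following means.

| Masked positions | Mean of $\hat x^1$ | Mean of $\hat x^2$ |
|---|---|---|
| both | $\alpha/2$ | $0$ |
| first only | $-(1-\alpha)/2-x^2/2$ | copied |
| second only | copied | $x^1/2$ |

On masked fair bits we have $\mathbb E\hat x^2=0$, and
$$\mathbb E\hat x^1=(1-\alpha)^2\tfrac\alpha2-\alpha(1-\alpha)\tfrac{1-\alpha}2=0,\qquad \mathbb E\hat x^1\hat x^2=\alpha(1-\alpha)\big(\tfrac12-\tfrac12\big)=0 .$$
So the student is perfect at every level.

In the sampler, the second bit is fair unless it is revealed strictly after the first. Hence
$$\mathbb E_{q_G}x^2=\tfrac14\sum_k(\alpha_{k+1}-\alpha_k)(1-\alpha_{k+1})\,\alpha_k .$$
The term $k=1$ is positive when $K\ge3$. The pairs are i.i.d., so the law of large numbers separates $q_G$ from $p^*$. ∎

### A.2. Proof of Theorem 3.2

Put $e(\alpha)=\mathbb E_{p_{G,\alpha}}\chi-\mathbb E_{p^*}\chi$. In three steps, and without assuming perfection, we show that
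$$\Big|\mathbb E_{q_G}\chi-\Gamma_d\,\mathbb E_{p^*}\chi-\sum_{k=1}^{K-1}r_k\,e(\alpha_k)\Big|\le16d\,\delta^2. \tag{2}$$
This gives (i). We then deduce (ii) and (iii).

**Step 1: two exact identities.** Let $A$ be the set of positions of $\chi$. Put $J(z)=A\setminus S(z)$ and $B(z,\alpha)=\mathbb E[\chi(\hat x)\mid z]$. Since $\chi$ averages to zero in each position,
$$B(z,\alpha)=\sum_{v\in\mathcal V^{J}}\chi(z^{A\setminus J},v)\prod_{l\in J}\big(G^l(z,\alpha)-\pi\big)(v^l),\qquad\text{so}\qquad|B|\le(2\delta)^{|J|}. \tag{3}$$

Let $b_{kj}=\mathbb E\big[B(z_k,\alpha_k)\,\mathbf 1[|J(z_k)|=j]\big]$. Define $b^*_{kj}$ in the same way, with $z^*_{\alpha_k}$ in place of $z_k$. A real state has $J=\emptyset$ with probability $\alpha_k^d$, independently of its tokens. Therefore
$$\sum_{j\ge1}b^*_{kj}=(1-\alpha_k^d)\,\mathbb E_{p^*}\chi+e(\alpha_k). \tag{4}$$

Let $Y_k=\mathbb E\big[\chi(z_k)\,\mathbf 1[J(z_k)=\emptyset]\big]$, so that $Y_0=0$ and $Y_K=\mathbb E_{q_G}\chi$. Step $k$ reveals all of $j$ given masked positions with probability $r_k^j$. Hence
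$$Y_{k+1}-Y_k=\sum_{j\ge1}r_k^j\,b_{kj}. \tag{5}$$

**Step 2: comparing the contexts.** Condition on the steps at which all positions are revealed. Whenever the sampler draws a token, couple it maximally with a fresh token $y^l\sim\pi$, independently across positions given the past. Then $y\sim\pi^{\otimes L}$. By (M1), each sampled token differs from $y^l$ with probability at most $\delta$. Generating the data one token at a time with the teacher gives the same kind of coupling for $p^*$.

Now fix a visible set $S$ with $A\setminus S=\{l\}$. By (3), changing visible token $j$ changes $B$ by at most $2c_{lj}+4\delta\,\mathbf 1[j\in A]$. By (M2), these bounds sum to at most $(4d-2)\delta$. Replacing the context by $y^S$ thus changes the conditional mean of $B$ by at most $(4d-2)\delta^2$, both for the sampler and for the data. The visible sets of $z_k$ and $z^*_{\alpha_k}$ have the same law, so
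$$|b_{k1}-b^*_{k1}|\le d\alpha_k^{d-1}(1-\alpha_k)\,(8d-4)\delta^2 .$$

**Step 3: summation.** By (3), both $\sum_{j\ge2}|b_{kj}|$ and $\sum_{j\ge2}|b^*_{kj}|$ are at most $4\delta^2(1-\alpha_k^d)$. For $k\ge1$, subtract $r_k$ times (4) from (5):
$$\begin{aligned}&\big|Y_{k+1}-Y_k-r_k(1-\alpha_k^d)\mathbb E_{p^*}\chi-r_ke(\alpha_k)\big|\\&\qquad\le(\alpha_{k+1}-\alpha_k)\Big[(8d-4)\,d\alpha_k^{d-1}+8\,\frac{1-\alpha_k^d}{1-\alpha_k}\Big]\delta^2 .\end{aligned}$$
For $k=0$ we have $|Y_1|\le r_0^d(2\delta)^d\le4\delta^2\alpha_1$, which is at most the same right-hand side.

The bracket is increasing in $\alpha_k$. Its left Riemann sum is therefore at most its integral, which is $8d-4+8H_d\le16d$. Summing over $k$ proves (2).

**Part (ii).** By linearity, (2) holds for $\bar\chi$. Let $X=\bar\chi-\mathbb E_{p^*}\bar\chi$. Hoeffding's lemma gives $\mathbb E_{p^*}e^{\lambda X}\le e^{\lambda^2/(2n)}$. Averaging over $\lambda\sim\mathcal N(0,n/2)$ yields $\mathbb E_{p^*}e^{nX^2/4}\le\sqrt2$. By the Jensen and Donsker–Varadhan inequalities,
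$$\frac n4\int e(\alpha)^2\mu(d\alpha)\le\frac n4\,\mathbb E_{p_G}X^2\le\mathcal L_{\mathrm{IDLM}}(G)+\log\sqrt2 .$$
Thus $\sum_{k\ge1}e(\alpha_k)^2\le4K(1+\mathcal L_{\mathrm{IDLM}}(G))/n$. On the uniform grid $r_k=1/(K-k)$, so $\sum_k r_k^2<2$. The Cauchy–Schwarz inequality gives (ii).

**Part (iii).** The function $1+\alpha+\dots+\alpha^{d-1}$ increases from $1$ to $d$ and has integral $H_d$. Its left Riemann sum is smaller than $H_d$ by at most $(d-1)/K$. The omitted term $k=0$ equals $1/K$. The formula for $\Gamma_2$ is a direct sum. ∎

**The teacher's gain.** For $G=f^*$, the tower property gives $b^*_{k1}=d\alpha_k^{d-1}(1-\alpha_k)\mathbb E_{p^*}\chi$. If the teacher is mild, using this in place of (4) gives the gain $\sum_k(\alpha_{k+1}-\alpha_k)\,d\alpha_k^{d-1}$. For pairs on the uniform grid this is $1-1/K$.

### A.3. Proof of Theorem 3.3

We first identify the function that the mask-only update descends. Its weights are those of the potential of Hart & Mas-Colell (1989).

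**Lemma A.1 (Potential).** *With an optimal fake model, the averaged gradient of (1) is $\nabla_\theta\Phi(p_{G_\theta})$, where*
$$\Phi(q)=\sum_{T\ne\emptyset}w_T\,\mathcal D_{\mathrm{KL}}(q^T\|p^{*T}),\qquad w_T=\frac1{|T|\binom L{|T|}} .$$

*Proof.* Write $q=p_{G_\theta}$. Consider the term with visible set $S$ and masked position $l$, and put $T=S\cup\{l\}$. Its total weight is $\int_0^1a^{|T|-1}(1-a)^{L-|T|}da=w_T$.

The entries of $\nabla G^l_\theta$ sum to zero. We may therefore replace the conditional log-ratio in (1) by the joint log-ratio $\log(q^T/p^{*T})$. Since $q^T=\mathbb E_\epsilon\bigotimes_{l\in T}G^l_\theta(\epsilon)$, the product rule shows that the sum over $l\in T$ equals
$$w_T\sum_{x^T}\nabla q^T(x^T)\log\frac{q^T(x^T)}{p^{*T}(x^T)}=w_T\,\nabla\mathcal D_{\mathrm{KL}}(q^T\|p^{*T}).\qquad∎$$

**Lemma A.2 (Single-mask corrections).** *Let $p$ be a positive law on $\mathcal V^M$, and let $-l$ denote all positions but $l$. On functions $\zeta_l$ with $\sum_{x^l}\zeta_l(x)=0$, the linear map $(\zeta_l)_l\mapsto\sum_lp^{-l}(x^{-l})\zeta_l(x)$ is onto the zero-sum vectors.*

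*Proof.* The image contains $\mathbf 1_x-\mathbf 1_{x'}$ whenever $x$ and $x'$ differ in one position. These vectors span the zero-sum space because the Hamming graph is connected. ∎

We prove the theorem by a Łojasiewicz-type bound on the length of the training path. The positive constants $c,C$ below do not depend on $\eta$.

**Step 1: coordinates.** Let $p+y_k(\theta)$ be the completion law of one document at level $\alpha_k$. Write $y=(y_1,\dots,y_{K-1})$, and let $\bar y$ be the average of the $y_k$. Let $\theta^\pi$ be the tables with all rows equal to $\log\pi$.

At $\theta=\theta^\pi$ and $p=\pi^{\otimes M}$ we have $y=0$. There the derivative $\partial y/\partial\theta$ is onto the tuples of zero-sum vectors, by Lemma A.2. By continuity, there is a fixed small ball $U$ around $\theta^\pi$ on which, for small $\eta$, the map $y$ is Lipschitz and small, and its derivative is uniformly onto. The initial point satisfies $|\theta(0)-\theta^\pi|+|y(\theta(0))|\le C\eta$.

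By Lemma A.1, training is the gradient flow in $\theta$ of $\Psi(y)=\Phi(p^*+P)$, where
$$P=\frac1{K-1}\sum_k(p+y_k)^{\otimes n}-p^{\otimes n}=P_1+\dots+P_n$$
and $P_j$ collects the terms with $j$ factors $y_k$.

**Step 2: gradient inequalities.** The Hessian of $\Phi$ at $p^*$ is
$$Q(u,v)=\sum_Tw_T\sum_{x^T}\frac{u^T(x^T)\,v^T(x^T)}{p^{*T}(x^T)} .$$
Its norm $\|\cdot\|$ is uniformly equivalent to the Euclidean norm. For zero-sum $u$,
$$D\Phi(p^*+P)[u]=Q(P,u)+O(\|P\|^2\|u\|).$$

Consider two tensor products whose factors are $p$ or zero-sum vectors. If the zero-sum factors occupy different sets of documents, the products are $Q$-orthogonal. Indeed, each term of $Q$ factorizes over documents, and one factor is the total mass of a zero-sum vector.

Hence the $P_j$ are orthogonal and $\|P_1\|\asymp|\bar y|$. Also $\|P_2\|\asymp|y|^2$, because $\sum_ky_k\otimes y_k$ is positive semidefinite with trace $|y|^2$. Since $\|P_j\|\le C|y|^j$,
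$$\Psi^{1/2}\asymp\|P\|\asymp|\bar y|+|y|^2. \tag{6}$$

The term $P_j$ is homogeneous of degree $j$. So $D\Psi[y]=\sum_jj\|P_j\|^2+O(\|P\|^3)\ge c\Psi$. By (6), $|y|\le C\Psi^{1/4}$, and therefore
$$|\nabla\Psi|\ge c\,\Psi^{3/4}. \tag{7}$$

Next take the direction $v=(\bar y,\dots,\bar y)$, for which $DP[v]=P_1+O(|y||\bar y|)$. If $|\bar y|\ge|y|^2$, then (6) gives $D\Psi[v]\ge c|\bar y|^2$. Hence
$$|\nabla\Psi|\ge c\,\Psi^{1/2}\qquad\text{when }|\bar y|\ge|y|^2. \tag{8}$$
By Step 1, both inequalities also hold on $U$ for the gradient in $\theta$.

**Step 3: length of the path.** Wherever $|\nabla_\theta\Psi|\ge c\Psi^{1-\gamma}$, the flow satisfies $|\dot\theta|\le-C\frac{d}{du}\Psi^\gamma$, with $u$ the training time. Follow the flow while it stays in $U$. Let $\tau\in[0,\infty]$ be the first time at which $|\bar y|\le|y|^2$.

By (8), the length before $\tau$ is at most $C\Psi(0)^{1/2}\le C\eta$. If $\tau$ is finite, then $|y(\tau)|\le C\eta$, so $\Psi(\tau)\le C\eta^4$ by (6). By (7), the remaining length is at most $C\Psi(\tau)^{1/4}\le C\eta$.

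For small $\eta$ the flow therefore never leaves $U$, and it converges to a point within $C\eta$ of $\theta^\pi$. Inequality (7) forces $\Psi\to0$, so the limit has $y=0$. The level-$0$ table remains the teacher's. Every prediction is within $C\eta$ of $\pi$ and depends on fewer than $M$ tokens, so the limit is $C\eta$-mild. The teacher satisfies (M1) with $\delta=C\eta$, and Theorem 3.2(i) applies. ∎

### A.4. Proof of Theorem 3.4

**Existence.** At masking rate $u$, the teacher's completion law differs from $p^*$ by $O(u^2)$, since states with at most one mask are completed exactly. Add a correction $\zeta_l$ to the predictions on states where only $l$ is masked. This changes the completion law by exactly $u(1-u)^{L-1}\sum_lp^{*,-l}\zeta_l$. By Lemma A.2, corrections of size $O(u)$ cancel the error. For small $u$ the corrected predictions are valid distributions.

**Expansion.** Step $k$ uses the masking rate $t_k=t(1-k/K)$, for $0\le k<K$. Mask position $l$ of a real sample, refill it with the student of step $k$, and subtract $p^*$ from the resulting law. Let $D_k$ be the sum of these differences over $l$.

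Split the perfection condition according to the number of masks. Since $G\to f^*$,
$$0=t_k(1-t_k)^{L-1}D_k+t_k^2F+o(t^2),\qquad\text{so}\qquad D_k=-t_kF+o(t).$$

Now split the sampler's output according to the number of initial masks. Each masked position is filled at an independent uniform step.

- One mask contributes $\frac tK(1-t)^{L-1}\sum_kD_k=-\frac{K+1}{2K}t^2F+o(t^2)$.
- Two masks are filled together with probability $1/K$. Otherwise they are filled one after the other, with error $o(1)$. They contribute $\frac1Kt^2F+o(t^2)$.
- Three or more masks contribute $O(t^3)$.

The sum is $-\frac{K-1}{2K}t^2F+o(t^2)$. For the teacher the first contribution vanishes.

**Perplexity.** The function $\log p^*_{lj}$ is a sum of a function of $x^{-l}$ and a function of $x^{-j}$. The laws $p^*_{lj}$ and $p^*$ share both of these marginals, so $\sum_x(p^*_{lj}-p^*)\log p^*_{lj}=0$. It follows that $-\sum_xF\log p^*=\mathcal J$.

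If $\mathcal J=0$, then $p^*=p^*_{lj}$ for all pairs, so all mixed second differences of $\log p^*$ vanish. Then $\log p^*$ is a sum of one-position functions, and $p^*$ is a product. ∎

### A.5. Proof of Theorem 3.5

Put
$$\beta=\frac s{1+s},\qquad c(\alpha)=\sqrt{\frac{s+\alpha}{\alpha(1+s\alpha)}},\qquad b(\alpha)=\frac{c(\alpha)-1}{1-\alpha}.$$

**Step 1: the data.** Under fair bits, the normalized visible and masked sums converge to independent Gaussians with variances $\alpha$ and $1-\alpha$. Their total satisfies $\mathbb Ee^{\beta'W^2/2}\le(1-\beta')^{-1/2}$ for all $0<\beta'<1$. The tilt defining $p_M$ is thus bounded in $L^{1+\varepsilon}$ for some $\varepsilon>0$, and it passes to the limit.

Under $p_M$, the visible sum therefore converges to $W_\alpha\sim\mathcal N(0,\alpha+s\alpha^2)$, and the full sum converges to $\mathcal N(0,1+s)$. By Hölder's inequality, all their moments stay bounded.

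**Step 2: vanishing loss determines the student.** By Pinsker's inequality, $\mathrm{TV}(p_G,p^*)\to0$. Let $h$ be a uniformly bounded function of one document, centered under $p_M$. Documents are independent given the level, so
$$\frac1{K-1}\sum_{k\ge1}\big(\mathbb E_{p_{G,\alpha_k}}h\big)^2=\mathbb E_{p_G}\big[h(\text{doc}_1)\,h(\text{doc}_2)\big]\to0 .$$
At each training level $\alpha$, the completed sum $\hat W$ thus converges to $\mathcal N(0,1+s)$.

Put $B_M=\sqrt M\,g_\alpha$. Then $\hat W=W+\nu B_M(W)+\xi$. Here $\nu\to1-\alpha$ is the masked fraction, and $\xi$ is conditionally centered with variance $\nu(1-g_\alpha(W)^2)\le1$. So $B_M(W)$ is tight. Since $B_M$ is monotone and $W_\alpha$ charges every half-line, the sequence $B_M(w)$ is bounded for each $w$.

By Helly's theorem, every subsequence has a further subsequence converging to a monotone function $B$ at its continuity points. The conditional central limit theorem then gives
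$$W_\alpha+(1-\alpha)B(W_\alpha)+\sqrt{1-\alpha}\,Z\sim\mathcal N(0,1+s),$$
with $Z$ an independent standard Gaussian. Dividing characteristic functions, the increasing map $w\mapsto w+(1-\alpha)B(w)$ sends $\mathcal N(0,\alpha+s\alpha^2)$ to $\mathcal N(0,s+\alpha)$. The only such map is $w\mapsto c(\alpha)w$. Hence $B_M(w)\to b(\alpha)w$, and by monotonicity the convergence is locally uniform.

**Step 3: such students exist.** Let $g_\alpha(w)$ be $b(\alpha)w/\sqrt M$, clipped to $[-\frac12,\frac12]$. Let $\rho_M(u)$ and $\rho^*_M(u)$ be $\sqrt M/2$ times the probability that the full sum equals $u$, under the completion law and under $p_M$ respectively. Both laws are exchangeable, so their KL divergence is $\mathbb E\log(\rho_M/\rho^*_M)(\hat W)$.

Outside an event of probability $o(M^{-1/2})$ we have $|\nu-(1-\alpha)|\le M^{-1/4}$. Apply the binomial local limit theorem conditionally on the state, and then average. This shows that $\rho_M$ converges uniformly on the lattice to the density of $c(\alpha)W_\alpha+\sqrt{1-\alpha}Z\sim\mathcal N(0,1+s)$.

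By Stirling's formula, $\rho^*_M$ converges locally uniformly to the same density, and $\rho^*_M(u)\ge e^{-u^2}/C$ on the whole lattice. So the log-ratio tends to $0$ locally uniformly and is at most $C+u^2$. Since $\mathbb E\hat W^4$ is bounded, the KL divergence tends to $0$. Additivity over documents and convexity over levels give $\mathcal L_{\mathrm{IDLM}}\to0$.

**Step 4: the sampler.** Apply Step 2 and the conditional central limit theorem at each sampling step. The visible sums converge to $X_1\sim\mathcal N(0,1/K)$ and
$$X_{k+1}=\big(1+b(\alpha_k)/K\big)X_k+Z_k/\sqrt K,$$
with independent standard Gaussians $Z_k$. The output is therefore Gaussian with variance
$$1+R_K(s)\,s=\frac1K\sum_{j=1}^K\ \prod_{k=j}^{K-1}\Big(1+\frac{b(k/K)}K\Big)^2 .$$
The function $b$ extends continuously to $(0,1]$, and $0\le b\le C\alpha^{-1/2}$. By bounded convergence, as $K\to\infty$ this variance tends to $\int_0^1E(\alpha)\,d\alpha$, where $E(\alpha)=\exp(2\int_\alpha^1b)$.

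**Step 5: the constants.** Put $v=\alpha(1+s\alpha)$ and $b^*=s/(1+s\alpha)$, so that $v'=1+2b^*v$. Integrating $(vE)'$ over $[0,1]$ gives
$$\int_0^1E\,d\alpha=1+s+2\int_0^1(b-b^*)\,vE\,d\alpha .$$
Define
$$\kappa=\alpha c(\alpha),\qquad w=\frac{(1+s)\alpha}{1+s\alpha},\qquad\psi=\frac{1-\alpha^2}{(1+\kappa)(\alpha+\kappa)} .$$
Direct calculation gives $b=b^*\frac{1+\alpha}{\alpha+\kappa}$ and $1-\kappa^2=\frac{1-\alpha^2}{1+s\alpha}$. Hence $(b-b^*)\,d\alpha=\beta\psi\,dw$. Also $v\exp(2\int_\alpha^1b^*)=(1+s)w$. Viewing $\psi$ as a function of $w$, we obtain
$$R(s)=1+\int_0^12w\,\psi(w)\exp\Big(2\beta\int_w^1\psi\Big)dw .$$

Since $\kappa\le1$ and $\alpha\le w$, we have $\psi\ge(1-w)/2$. This gives $R(s)\ge7/6$.

Next, $\kappa^2=w\,\frac{s+\alpha}{1+s}\ge w\max(w,\beta)$ and $\psi\le1/\kappa$. So $w\psi\le1$ and $\beta\psi\le\sqrt{\beta/w}$, which justifies dominated convergence in both limits.

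As $s\to0$, both $\alpha$ and $\kappa$ tend to $w$, and the exponential tends to $1$. Thus $R\to1+\int_0^1(1-w)\,dw=3/2$.

As $s\to\infty$, we have $\alpha\to0$ and $\kappa\to\sqrt w$. With $y=\sqrt w$, this gives $\psi\to1/(y(1+y))$, and the exponential tends to $16/(1+y)^4$. Thus
$$R\to1+64\int_0^1\frac{y^2}{(1+y)^5}\,dy=1+64\cdot\frac5{192}=\frac83 .\qquad∎$$

### A.6. Proof of Proposition 3.6

Run a second copy of the chain, started from $p^*$ in place of the first completion. Use the same masks in both copies, and couple each refilled token maximally. Let $\varepsilon_k$ be the largest probability of disagreement at any one position after step $k$, so that $\varepsilon_0\le1$.

The fresh mask is independent of the past. Given the mask, a visible position disagrees with probability at most $\varepsilon_{k-1}$. By (M2), a masked position $l$ disagrees with probability at most $\sum_jc_{lj}\varepsilon_{k-1}\le\delta\varepsilon_{k-1}$. Hence $\varepsilon_k\le(\alpha_k+(1-\alpha_k)\delta)\varepsilon_{k-1}$. A union bound over positions gives the first term.

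Step $k$ maps $p^*$ to $p_{G,\alpha_k}$, and Markov kernels do not increase total variation. The second copy therefore ends within $\sum_k\mathrm{TV}(p_{G,\alpha_k},p^*)$ of $p^*$. ∎
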